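# Syntax Splitting and Conditional Preservation in Iterated Contraction: Additive Ranks up to Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated belief change is expected to preserve conditional beliefs, and it is expected not to link unrelated topics. For revision, both demands can be met from every plausibility order that splits over the topics. For contraction they are met by sums of ranking functions, which raises the question whether numbers are needed.

In this article we show that, up to ties, they are. We consider two topics with infinitely many atoms each, and plausibility orders that depend on finitely many atoms. An order is *persistent* if some AGM contraction operator satisfying the first two iteration postulates, started from this order, keeps the belief set split along all sequences of single-topic contractions. We prove that every persistent order with more than one level arises by breaking ties in a non-zero sum of real-valued ranking functions, one for each topic. No symmetry between the topics and no solvability or Archimedean condition is assumed. If the operator must also satisfy the independence postulate for believed inputs and use boundedly many levels, then exactly the sums of ranking functions remain. In general the tie-breaking need not be additive, and it is undecidable whether a given order is persistent.

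## 1. Introduction

The theory of Alchourrón, Gärdenfors and Makinson (AGM) [1] has been strengthened in two influential ways. Darwiche and Pearl [6] require a change to preserve conditional beliefs. Parikh [15] requires it to respect a splitting of the beliefs into unrelated topics. Kern-Isberner and Brewka [11] carried splittings over to the two standard models of epistemic states, total preorders and Spohn's ranking functions [19]. A total preorder splits if comparisons within one topic do not depend on the other topic. A ranking function splits if it is a sum, which is a much stronger condition.

Both lines of work have been extended to contraction. Iteration postulates were given by Chopra, Ghose, Meyer and Wong [5] and by Konieczny and Pino Pérez [12]. Sauerwald, Kern-Isberner and Beierle [17] identified the conditional beliefs that these postulates preserve. They use *contractionals*, which state that one belief is held independently of another, and they argue by an example that contraction should not alter an agent's view of what depends on what. Haldimann, Kern-Isberner and Beierle [8] formulated splitting postulates for contraction and tested known operators against them. To our knowledge, it has not been determined from which plausibility orders the two demands can be met by any operator at all.

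In this article we study this question for two topics. Our demand is weak: contracting beliefs about single topics must never lead the agent to believe a disjunction across the topics without believing one of the disjuncts. An order is *persistent* if this can be achieved, starting from it, by an AGM contraction operator that satisfies the preservation postulates (IC1) and (IC2) of [17]. The vocabulary is open, that is, each topic has infinitely many atoms and every order depends on finitely many of them.

For revision the corresponding question is trivial, because lexicographic revision by a single-topic formula preserves every splitting of an order. Contraction differs because it makes worlds equally plausible that were not so before. We show that this forces arithmetic.

First, every persistent order with more than one level is *almost additive*. This means that there are ranking functions $\kappa_1,\kappa_2$ for the two topics, not both zero, such that a world with a smaller sum $\kappa_1+\kappa_2$ is always strictly more plausible. Second, we obtain exact additivity from two further conditions: the independence postulate of [17], restricted to believed inputs, and a bound on the number of plausibility levels. Third, without these conditions ties can be broken by a non-commutative ordered group, and this makes persistence undecidable.

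The closest earlier result is due to Hild and Spohn [9], who reconstruct a ranking function from iterated contraction. They recover the whole contraction behaviour, whereas our theorems concern the plausibility orders. On the other hand, they assume laws about reordering sequences of contractions, together with richness and Archimedean conditions on the state. Our first theorem assumes none of these. Additive representations are also the subject of conjoint measurement. There they are derived from infinitely many cancellation axioms [18], or from a few such axioms together with solvability and an Archimedean axiom [14]. Representations up to ties are known from comparative probability as almost agreeing measures [13].

The main contributions, all for two topics over an open vocabulary, are:

- a splitting principle for iterated contraction, in equivalent forms for beliefs, contractionals and relations over worlds, and a geometric characterization of persistence (Propositions 3.3 and 4.3);
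- the theorem that persistent orders with more than one level are almost additive (Theorem 5.4);
- a characterization of the additive orders by persistence with restricted independence and boundedly many levels (Theorem 6.1);
- the undecidability of persistence (Theorem 7.2).

Section 2 fixes notation and Section 3 presents the postulates. Section 4 translates persistence into a property of ordered grids. Sections 5 to 7 contain the three theorems, and Section 8 concludes. Two longer proofs are given in Appendix A.

## 2. Background on Logic and Preorders

Let $\Sigma_1,\Sigma_2$ be disjoint countably infinite sets of atoms, called *topics*. We write $\mathcal L$ for the propositional language over $\Sigma_1\cup\Sigma_2$ and $\mathcal L_i$ for the language over $\Sigma_i$. A formula is *local* if it belongs to $\mathcal L_1$ or $\mathcal L_2$. The set of worlds is $\Omega=\Omega_1\times\Omega_2$, and we identify an element of $\Omega_i$ with the set of atoms that it makes true. The set of models of $\alpha$ is $[\![\alpha]\!]$. For $\alpha\in\mathcal L_i$ we also regard it as a subset of $\Omega_i$.

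A *support* of a total preorder on worlds is a finite set of atoms such that worlds agreeing on it are tied. Supports of functions on worlds are defined likewise. **All total preorders and functions on worlds are assumed to have a support.** The classes of tied worlds are the *levels* of the preorder. A *ranking function* maps worlds to non-negative reals and has minimum $0$.

**Definition 2.1.** Let $\le$ be a total preorder on $\Omega$. For ranking functions $\kappa_i$ on $\Omega_i$, let $\kappa(x,y)=\kappa_1(x)+\kappa_2(y)$.

- $\le$ *splits* if the truth of $(x,y)\le(x',y)$ does not depend on $y$, and the truth of $(x,y)\le(x,y')$ does not depend on $x$.
- $\le$ is *additive* if, for some such $\kappa$, we have $\omega\le\omega'\Leftrightarrow\kappa(\omega)\le\kappa(\omega')$.
- $\le$ is *almost additive* if, for some such $\kappa$ that is not identically zero, we have $\omega\le\omega'\Rightarrow\kappa(\omega)\le\kappa(\omega')$.

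A splitting order induces a *marginal* order on each $\Omega_i$. For an additive order the ranks can be chosen in $\mathbb N$, since they solve a finite homogeneous system of linear inequalities with integer coefficients. An almost additive order agrees with all strict comparisons of $\kappa$ and may break its ties.

**Example 2.2.** The following table lists the levels of a splitting order with three marginal levels in the first topic and four in the second.

| | $y_0$ | $y_1$ | $y_2$ | $y_3$ |
|---|---|---|---|---|
| $x_0$ | 0 | 1 | 5 | 7 |
| $x_1$ | 2 | 4 | 6 | 8 |
| $x_2$ | 3 | 9 | 10 | 11 |

Let $g_i=\kappa_1(x_i)-\kappa_1(x_{i-1})$ and $h_j=\kappa_2(y_j)-\kappa_2(y_{j-1})$. Almost additivity requires these numbers to be non-negative, with $g_1\ge h_1\ge g_2\ge h_2+h_3\ge 2g_1$. Hence all of them vanish, and the order is not almost additive.

## 3. Contraction, Conditional Beliefs and Syntax Splitting

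### 3.1. Contraction in Epistemic States

We use the semantic description of AGM contraction from [12] as our definition.

**Definition 3.1.** An *AGM contraction operator* consists of a set $\mathcal E$ of epistemic states, a total preorder $\le_\Psi$ for each $\Psi\in\mathcal E$, and a function $\div:\mathcal E\times\mathcal L\to\mathcal E$ such that
$$[\![\Psi\div\alpha]\!]=[\![\Psi]\!]\cup\min([\![\neg\alpha]\!],\le_\Psi),\qquad\text{where }[\![\Psi]\!]=\min(\Omega,\le_\Psi).$$

The belief set $\mathrm{Bel}(\Psi)$ consists of the formulas true throughout $[\![\Psi]\!]$. The state $\Psi$ accepts the contractional $[\gamma\mid\beta]$, written $\Psi\models[\gamma\mid\beta]$, if $\gamma\in\mathrm{Bel}(\Psi\div\beta)$. A state may carry any amount of information beyond its preorder.

The iteration postulates of [5] are as follows.

- **(IC1)** If $\omega_1,\omega_2\in[\![\alpha]\!]$, then $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$.
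- **(IC2)** If $\omega_1,\omega_2\in[\![\neg\alpha]\!]$, then $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$.
- **(IC3)** If $\omega_1\in[\![\neg\alpha]\!]$ and $\omega_2\in[\![\alpha]\!]$, then $\omega_1<_\Psi\omega_2\Rightarrow\omega_1<_{\Psi\div\alpha}\omega_2$.
- **(IC4)** If $\omega_1\in[\![\neg\alpha]\!]$ and $\omega_2\in[\![\alpha]\!]$, then $\omega_1\le_\Psi\omega_2\Rightarrow\omega_1\le_{\Psi\div\alpha}\omega_2$.

As shown in [17], the first two express preservation of conditional beliefs. Postulate (IC1) says that contraction by $\alpha$ does not affect the acceptance of $[\alpha\to\gamma\mid\beta]$ when $\neg\alpha\models\beta$. Postulate (IC2) says the same of $[\neg\beta\to\gamma\mid\beta]$ when $\alpha\models\beta$. We only use the relational forms. They imply that a support of $\le_\Psi$, together with the atoms of $\alpha$, is a support of $\le_{\Psi\div\alpha}$.

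Two operators satisfying (IC1)–(IC4) will be needed.

- *Moderate contraction* [16] acts on total preorders. It puts $[\![\Psi\div\alpha]\!]$ first, then the remaining counter-models of $\alpha$, and then the remaining models of $\alpha$. The last two groups keep their internal order.
- *Ranking contraction* [9, 19] acts on ranking functions. It subtracts the least rank of a counter-model of $\alpha$ from the ranks of all counter-models of $\alpha$.

### 3.2. Keeping Two Topics Apart

**Example 3.2.** An agent with a splitting order believes that the train is running ($t\in\Sigma_1$) and that the cake is ready ($c\in\Sigma_2$). She gives up $t$ and then $c$ by moderate contraction. The first step admits the case $\neg t\wedge c$, and the second admits $\neg t\wedge\neg c$. She now has no opinion on either matter, but believes that the cake is ready if the train is running.

To exclude such links, fix a state $\Psi$. A state is *reachable* if it results from $\Psi$ by a finite, possibly empty, sequence of contractions by local formulas. The following postulates range over all reachable $\Phi$, all $\gamma_i\in\mathcal L_i$ and all local $\beta$.

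- **(SP)** If $\gamma_1\vee\gamma_2\in\mathrm{Bel}(\Phi)$, then $\gamma_1\in\mathrm{Bel}(\Phi)$ or $\gamma_2\in\mathrm{Bel}(\Phi)$.
  *Explanation:* The belief set always splits in Parikh's sense.
- **(SP$^{\rm cond}$)** If $\Phi\models[\gamma_1\vee\gamma_2\mid\beta]$, then $\Phi\models[\gamma_1\mid\beta]$ or $\Phi\models[\gamma_2\mid\beta]$.
  *Explanation:* A disjunction across the topics survives the loss of $\beta$ only if a disjunct does.
- **(SP$^{\rm rel}$)** The order $\le_\Phi$ splits.

**Proposition 3.3.** *For an AGM contraction operator satisfying (IC1) and (IC2), the postulates (SP), (SP$^{\rm cond}$) and (SP$^{\rm rel}$) are equivalent at every state $\Psi$.*

*Proof.* (SP$^{\rm cond}$) is (SP) for $\Phi\div\beta$, and it yields (SP) for $\Phi$ when $\beta$ is a tautology.

For $x\in\Omega_i$, let $\delta_x\in\mathcal L_i$ be a conjunction of literals true in $x$ that mentions all $\Sigma_i$-atoms of a support of $\le_\Phi$. Taking $\gamma_1=\neg\delta_x$ and $\gamma_2=\neg\delta_y$ shows that (SP) makes $[\![\Phi]\!]$ a product $K_1\times K_2$. Conversely, a product satisfies (SP). The minimal worlds of a splitting order form a product, so (SP$^{\rm rel}$) implies (SP).

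*From (SP) to (SP$^{\rm rel}$).* We first show that for every reachable $\Phi$,
$$x,x'\in K_1\quad\Longrightarrow\quad(x,y)\simeq_\Phi(x',y)\ \text{ for all }y.\tag{1}$$
The set $[\![\Phi\div\neg\delta_y]\!]$ is a product. It contains $K_1\times K_2$ and a world with second component $y$. So it contains $(x,y)$ and $(x',y)$, and by (IC2) these worlds were tied in $\Phi$.

Now let $x$ be arbitrary, let $x_0\in K_1$, and put $\Phi'=\Phi\div\neg\delta_x$. By (1) for $\Phi'$, we have $(x,y)\simeq_{\Phi'}(x_0,y)$ for all $y$. By (IC1) and (IC2), worlds with a common first component are ordered alike in $\Phi$ and $\Phi'$. Hence $(x,y)\le_\Phi(x,y')$ if and only if $(x_0,y)\le_\Phi(x_0,y')$. The other half of splitting is symmetric. ∎

**Definition 3.4.** A total preorder is *persistent* if it equals $\le_\Psi$ for a state $\Psi$ at which (SP) holds, under some AGM contraction operator satisfying (IC1) and (IC2).

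Only one splitting and one initial state are involved here. This is much less than Parikh's full axiom, which is known to conflict with the Darwiche–Pearl postulates [2]. Every additive order is persistent, because ranking contraction by a local formula changes just one summand.

The next proposition relates the open vocabulary to the finite signatures used in [17].

**Proposition 3.5.** *An order with support $S$ is persistent if and only if the condition of Definition 3.4 can be met over every finite signature containing $S$.*

*Proof.* For the forward direction, restrict the operator to formulas over the finite signature. For the converse, choose operators over an increasing sequence of finite signatures that exhausts the atoms. The order reached by a fixed local sequence $\sigma$ is supported by $S$ and the atoms of $\sigma$, so there are finitely many possibilities for it. Along a diagonal subsequence of the operators, it is eventually constant for every $\sigma$. Take the local sequences, with these limit orders, as states. Add all total preorders as further states, and use moderate contraction in all remaining cases. Each instance of a postulate holds in the limit. ∎

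## 4. A Geometric Characterization of Persistence

In this section we remove epistemic states from the problem. An unused atom allows a contraction to move one copy of some worlds while another copy stays in place. Repeating this produces a self-similar order.

**Definition 4.1.** A *grid* consists of linear orders $X,Y$, each with a least element $0$, and a total preorder on $X\times Y$ that is strictly increasing in each coordinate.

For finite non-empty $S\subseteq X$ and finite $F\subseteq Y$, a *shift of $S$ over $F$* is a strictly increasing map $x\mapsto x^*$ from $S$ to $X$ such that $(\min S)^*=0$ and
$$(x_1,y_1)\le(x_2,y_2)\iff(x_1^*,y_1)\le(x_2^*,y_2)\qquad(x_i\in S,\ y_i\in F).$$
Shifts in $Y$ are defined symmetrically. The grid is *homogeneous* if shifts exist for all $S$ and $F$, on both sides.

It helps to compare intervals. For an $X$-interval $I=[p,q]$ and a $Y$-interval $J=[r,s]$, define
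$$I\preceq J\iff(q,r)\le(p,s),\qquad J\preceq I\iff(p,s)\le(q,r).$$
We write $\prec$ for the strict part and $\approx$ for the symmetric part. Only intervals on opposite sides are compared. The displayed condition in Definition 4.1 says exactly that a shift preserves these comparisons.

The image $[p^*,q^*]$ of an interval under a shift is a *copy* of it. To shift *over an interval* means to include its endpoints in $F$. A *subdivision* cuts an interval into finitely many consecutive *steps*. An interval is *degenerate* if its endpoints coincide.

**Lemma 4.2.** *In every grid the following hold, also with the sides exchanged.*

- **(G1)** *If $I\subseteq I'$, then $I'\preceq J$ implies $I\preceq J$, and $J\preceq I$ implies $J\preceq I'$. The conclusions are strict if $I\ne I'$.*
- **(G2)** *If $[p,q]\preceq[t,w]$ and $[q,r]\preceq[s,t]$, then $[p,r]\preceq[s,w]$. The conclusion is strict if a premise is.*

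*In a homogeneous grid, moreover:*

- **(G3)** *If $I\preceq J\preceq I'\preceq J'$, then $I\preceq J'$.*
- **(G4)** *Shifts can be chosen such that $x^*\le x$ for all $x$.*

*Proof.* (G1) is monotonicity, and (G2) is the chain $(r,s)\le(q,t)\le(p,w)$.

For (G3), take copies $[0,y]$ of $J$ and $[0,y']$ of $J'$ over $I$ and $I'$. Then $[0,y]\preceq I'\preceq[0,y']$ gives $y\le y'$, and so $I\preceq[0,y']$.

For (G4), replace $x^*$ by $\min(x,x^*)$. The new image of $[p,q]$ is equal to $[p,q]$ or to $[p^*,q^*]$, or it lies between them with respect to inclusion. By (G1), its comparisons over $F$ are the same. ∎

Note that (G2) pairs the lower part of one interval with the upper part of the other. The opposite pairing would be the double cancellation axiom of [14], which is not available.

An order $\le$ on $\Omega$ *embeds* in a grid if there are maps $f_1:\Omega_1\to X$ and $f_2:\Omega_2\to Y$, both taking the value $0$, such that $\le$ is the preorder induced by $(x,y)\mapsto(f_1(x),f_2(y))$.

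**Proposition 4.3.** *For a total preorder $\le$ on $\Omega$, the following are equivalent:*

- *(a) $\le$ is persistent.*
- *(b) $\le$ embeds in a homogeneous grid.*
- *(c) $\le$ is persistent by means of an operator that also satisfies (IC3) and (IC4).*

*Proof.* Clearly (c) implies (a).

*From (a) to (b).* We construct reachable states $\Psi=\Psi_0,\Psi_1,\dots$ with supports $S_0\subseteq S_1\subseteq\cdots$, where $S_0$ meets both topics. Their orders split by Proposition 3.3. An element of $\Omega_i$ is *present* at stage $n$ if it is a subset of $S_n$.

At stage $n$, choose a topic $i$, a present element $a\in\Omega_i$ and an atom $p\in\Sigma_i\setminus S_n$. Let $\varphi\in\mathcal L_i$ be a formula over $S_n$ that defines $\{x:x\ge a\}$ in the current marginal order. Put
$$\Psi_{n+1}=\Psi_n\div\neg(p\wedge\varphi),\qquad S_{n+1}=S_n\cup\{p\}.$$
Schedule the choices so that, in each topic, every element that is ever present is chosen infinitely often.

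By (IC1), comparisons between worlds with present components never change again. In the limit we obtain a splitting order. Its marginal classes form a grid in which $\le$ embeds. The initially minimal elements remain minimal, and they represent $0$.

Consider stage $n$, and put $x^*=x\cup\{p\}$ for present $x\ge a$. In $\Psi_n$, replacing $x$ by $x^*$ does not change the level of a world. By (IC2), the map $x\mapsto x^*$ therefore preserves all comparisons over the present elements of the other topic. By Definition 3.1, $a^*$ is minimal in $\Psi_{n+1}$. Hence sufficiently late stages supply all the required shifts.

*From (b) to (c).* As states take all pairs $(f_1,f_2)$ of maps into the grid that take the value $0$, with their induced orders, and also all total preorders.

For a non-tautology $\alpha\in\mathcal L_1$, choose a shift of $f_1([\![\neg\alpha]\!])$ over the range of $f_2$ as in (G4). Apply it to the values of $f_1$ on $[\![\neg\alpha]\!]$, and keep all other values. Treat $\mathcal L_2$ symmetrically, let tautologies change nothing, and use moderate contraction in all remaining cases.

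The definition of a shift gives Definition 3.1 and (IC2). Models of $\alpha$ stay in place and counter-models do not move up, which gives (IC1), (IC3) and (IC4). Local sequences lead from pairs to pairs, whose orders split. ∎

## 5. Persistence Forces Additive Ranks up to Ties

The proof of the main theorem has two parts. We show that a numerical length on one side of a grid yields ranks on both sides, and that one of the sides always has such a length unless the problem is trivial.

**Definition 5.1.** A *gauge* on $Y$ is a non-decreasing map $v:Y\to\mathbb R$ with $v(0)=0$ and the following property. For every interval $[r,s]$, finite $F\subseteq X$ and $\varepsilon>0$, there is a copy $[0,y]$ of $[r,s]$ over $F$ with
$$|v(y)-(v(s)-v(r))|<\varepsilon.$$
The gauge is *exact* if it is strictly increasing and the copy can always be chosen with $v(y)=v(s)-v(r)$. Gauges on $X$ are defined symmetrically.

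**Proposition 5.2.** *Let $v$ be a gauge on $Y$, and let $X_0\subseteq X$ and $Y_0\subseteq Y$ be finite. There is $u:X_0\to\mathbb R$ such that on $X_0\times Y_0$,*
$$(x,y)\le(x',y')\quad\Longrightarrow\quad u(x)+v(y)\le u(x')+v(y').$$
*If $v$ is exact, then $u$ can be chosen such that the converse holds too.*

*Proof.* For each comparison $(x,y)\le(x',y')$ in $X_0\times Y$, draw an edge from $x$ to $x'$ with weight $v(y')-v(y)$. Call the edge strict if the comparison is strict. Call a closed walk *bad* if its weight is negative. In the exact case, also call it bad if it has weight zero and contains a strict edge.

The conditions on $u$ form a finite system of difference constraints, which is solvable if no closed walk is bad. Suppose there is a bad walk, and take one with the fewest edges. A single loop is not bad, by monotonicity. Let $x$ be a greatest vertex of the walk, with incoming and outgoing edges
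$$(x^-,y_1)\le(x,y_2),\qquad(x,y_3)\le(x^+,y_4).$$

Since $x^+\le x$, we have $y_3\le y_4$. Take a copy $[0,y^+]$ of $[y_3,y_4]$ over $X_0$ as in Definition 5.1. If $y_2\le y_1$, take such a copy $[0,y^-]$ of $[y_2,y_1]$. Otherwise put $y^-=0$. In both cases,
$$(x^-,y^-)\le(x,0)\le(x^+,y^+).$$
This gives an edge from $x^-$ to $x^+$ whose weight exceeds the sum of the two old weights by less than $2\varepsilon$. For small $\varepsilon$, a negative walk stays negative.

In the exact case there is no error. If $y_2\le y_1$, strictness is inherited, and if $y_2>y_1$, the weight strictly decreases. So we always obtain a shorter bad walk, a contradiction. ∎

**Proposition 5.3.** *Let a homogeneous grid have greatest elements $M>0$ in $X$ and $N>0$ in $Y$. Suppose that each of $[0,M]$ and $[0,N]$ has a subdivision whose steps are all $\preceq$ the other interval. Then $X$ or $Y$ has a gauge that is positive at its greatest element.*

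The proof is in Appendix A. It first discards a maximal family of negligible intervals. If a suitably chosen side then has finitely many positions, counting them gives a gauge. Otherwise, repeated shifts produce arbitrarily fine equally spaced sequences on one side, and these measure the other side.

**Theorem 5.4 (Representation up to Ties).** *Every persistent total preorder $\le$ with more than one level is almost additive.*

*More generally, let $\varphi_i\in\mathcal L_i$ be such that $[\![\varphi_1\wedge\varphi_2]\!]$ meets more than one level. Then there are ranking functions $\kappa_i$ on $[\![\varphi_i]\!]$, not both zero, such that on $[\![\varphi_1\wedge\varphi_2]\!]$,*
$$(x,y)\le(x',y')\quad\Longrightarrow\quad\kappa_1(x)+\kappa_2(y)\le\kappa_1(x')+\kappa_2(y').$$

*Proof.* Embed $\le$ in a homogeneous grid, and let $X_0,Y_0$ be the finite images of $[\![\varphi_1]\!],[\![\varphi_2]\!]$. After shifting first one and then the other, we may assume that both contain $0$. Let $M,N$ be their greatest elements. By (G4), the restriction of the grid to $[0,M]\times[0,N]$ is homogeneous.

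Suppose that consecutive points $p<q$ of $X_0$ satisfy $[p,q]\succ[0,N]$. Then $(q,0)>(p,N)$. In this case take $v=0$, and let $u$ be $0$ up to $p$ and $1$ from $q$ on. The same works with the sides exchanged.

Otherwise $M,N>0$, and $X_0,Y_0$ provide the subdivisions required by Proposition 5.3. Proposition 5.2 then yields $u$ and $v$, one of which is not constant. Both are non-decreasing, and we normalize them to vanish at $0$. Composing with the embedding gives $\kappa_1$ and $\kappa_2$. ∎

The theorem applies to every reachable state with more than one level, since (SP) holds there too. In particular, no operator satisfying (IC1) and (IC2) can keep the topics of Example 2.2 apart, however its epistemic states are chosen.

In the first assertion, one of the summands can vanish only in a degenerate situation. If $\kappa_2=0$, then the zero set of $\kappa_1$ defines a contingent local formula all of whose models are more plausible than all of its counter-models. If no local formula has such absolute priority, both summands are non-zero.

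## 6. Exact Additivity from Independence

Sauerwald, Kern-Isberner and Beierle [17] adapt the independence postulate of Jin and Thielscher [10] to contraction. We use their postulate for believed inputs only.

- **(IC$_{\rm ind}^{-}$)** If $\alpha\in\mathrm{Bel}(\Psi)$, $\omega_1\in[\![\neg\alpha]\!]$ and $\omega_2\in[\![\alpha]\!]\setminus[\![\Psi]\!]$, then $\omega_1\le_\Psi\omega_2\Rightarrow\omega_1<_{\Psi\div\alpha}\omega_2$.
  *Explanation:* Giving up a belief breaks ties in favour of its counter-models.

The restriction is needed. Without it, contraction by an unused atom would break the ties required by (1).

**Theorem 6.1.** *For a total preorder $\le$ on $\Omega$, the following are equivalent:*

- *(a) $\le$ is additive.*
- *(b) $\le$ is persistent by means of an operator that satisfies (IC$_{\rm ind}^{-}$) and for which the number of levels of the reachable states is bounded.*

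*Proof. From (a) to (b).* Use ranking contraction with ranks in $\mathbb N$. Ranks never increase, so the number of levels is bounded. The counter-models of a believed formula are lowered by a positive amount, so (IC$_{\rm ind}^{-}$) holds.

*From (b) to (a).* The grid constructed in Proposition 4.3 is finite, because every finite part of it is present in some reachable state. Let $Y=\{y_0<\dots<y_n\}$. The case $n=0$ is trivial.

Otherwise consider a stage at which a representative of $y_1$ is chosen and all points of the grid are present. The formula contracted at this stage is believed. For $y\ge y_1$, the counter-model $(0,y^*)$ was tied with the non-minimal model $(0,y)$. So (IC$_{\rm ind}^{-}$) gives $y^*<y$. As the shift is strictly increasing, $y_j^*=y_{j-1}$ for all $j\ge1$.

Iterating this shift shows that $[0,y_{j-i}]$ is a copy of $[y_i,y_j]$ over all of $X$. Thus $v(y_j)=j$ is an exact gauge, and Proposition 5.2 applies. ∎

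The next two examples show that neither extra condition in (b) can be dropped. They also show that "almost" cannot be omitted from Theorem 5.4.

**Example 6.2.** Consider the following finite grid.

| | $x=0$ | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|---|
| $y=0$ | 0 | 1 | 2 | 5 | 10 |
| $y=1$ | 3 | 4 | 6 | 7 | 11 |
| $y=2$ | 8 | 9 | 12 | 13 | 14 |

In $X$ it has the shifts $(1,2,3,4)\mapsto(0,2,3,4)$, $(2,3,4)\mapsto(0,1,3)$ and $(3,4)\mapsto(0,3)$. In $Y$ it has the shift $(1,2)\mapsto(0,2)$. So it is homogeneous, and it gives a persistent order whose reachable states have at most 15 levels.

This order is not additive. We have $(2,0)<(0,1)$, $(0,2)<(4,0)$ and $(4,1)<(2,2)$, and the left and right sides use the same coordinates.

**Example 6.3.** Let $G$ be an *ordered group*, that is, a group with a linear order invariant under multiplication on both sides. Let $X=Y=\{g\in G:g\ge1\}$, and order the pairs $(x,y)$ by the product $xy$. This grid is homogeneous, with shifts $x\mapsto a^{-1}x$ and $y\mapsto yb^{-1}$.

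With these shifts, the operator of Proposition 4.3 satisfies (IC$_{\rm ind}^{-}$). Indeed, shifts by $a>1$ or $b>1$ strictly lower all values, and moderate contraction satisfies the postulate too.

Suppose that $a,b>1$ do not commute, as happens in an ordered free group of rank two. Then $(a,1)\simeq(1,a)$ and $(b,1)\simeq(1,b)$, but $(a,b)\not\simeq(b,a)$. So the order on $\{1,a,b\}^2$ is not additive.

## 7. Undecidability of Persistence

One might hope to close the gap between additivity and almost additivity by an effective criterion. In this section we show that there is none, because ties in a homogeneous grid can force the structure of a group.

Call $x\in X$ *matched* if $(x,0)\simeq(0,x')$ for some $x'\in Y$. This $x'$ is unique. For matched $x,y$, let $x\circ y$ denote the level of $(x,y')$. For a matched $M>0$, let
$$R_M=\{x\le M: x\text{ is matched and }x\circ M=M\circ x\}.$$

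**Proposition 7.1.** *In a homogeneous grid, there is an injective map $x\mapsto T_x$ from $R_M$ into a group such that $x\circ y=z\circ w$ implies $T_xT_y=T_zT_w$, for all $x,y,z,w\in R_M$.*

The proof is in Appendix A. We combine this proposition with a theorem of Bludov and Glass [3]: *there is a finitely presented group with unsolvable word problem that admits a linear order invariant under multiplication on both sides.*

**Theorem 7.2.** *It is undecidable whether a total preorder, given by a support and a finite table, is persistent.*

*Proof.* Let $\Gamma$ be the group of [3]. Present it as a monoid, with finitely many generators, closed under inverses, and finitely many relations $r=1$. For a word $w$, let $P$ consist of the generators and all prefixes of $w$ and of the relators, including the empty word $e$.

A *$w$-diagram* is a grid with at most $|P|+2$ points on each side, together with a matched $M>0$ and elements $a_p\in R_M$ for $p\in P$, such that:

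- $a_p\circ a_e=a_e\circ a_p$ for all $p\in P$;
- $a_p\circ a_s=a_{ps}\circ a_e$ whenever $s$ is a generator and $ps\in P$;
- $a_r=a_e$ for every relator $r$, and $a_w\ne a_e$.

Up to isomorphism there are finitely many $w$-diagrams, and they can be computed from $w$. Each gives a total preorder on $\Omega$, by mapping the assignments to sufficiently many atoms onto its points. We claim that $w\ne1$ in $\Gamma$ if and only if one of these orders is persistent. This proves the theorem.

Suppose that $w\ne1$. Order $\mathbb Z\times\Gamma$ lexicographically and form the grid of Example 6.3. The identity, $M=(2,1)$ and the elements $a_p=(1,p)$ form a $w$-diagram. Its order is persistent by Proposition 4.3.

Conversely, suppose that the order of some $w$-diagram is persistent. Then the diagram is part of a homogeneous grid with the same least elements. Apply Proposition 7.1 and put $h_p=T_{a_p}T_{a_e}^{-1}$. The first two conditions give $h_ph_s=h_{ps}$. The third gives $h_r=1$ for every relator and $h_w\neq1$. So $s\mapsto h_s$ defines a homomorphism on $\Gamma$ that does not send $w$ to $1$. ∎

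## 8. Conclusion and Future Work

We asked from which plausibility orders iterated contraction can preserve conditional beliefs and keep two topics apart. Over an open vocabulary, every additive order has this property, and every order with this property and more than one level is almost additive. Thus two qualitative principles force sums of ranks, up to ties, although they impose no such condition on revision. Restricted independence together with a bound on the number of levels gives exact additivity. Without these conditions, the admissible ways of breaking ties are undecidable.

Several questions remain. By Proposition 3.5, an order that is not persistent already fails over some finite signature, but we have no useful bound on its size for orders that violate Theorem 5.4. We have not treated splittings into three or more topics, or conditional splittings. It would also be interesting to find a natural condition, weaker than that of Theorem 6.1, that excludes non-commutative tie-breaking.

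## References

[1] C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions. *J. Symb. Log.* 50:510–530, 1985.

[2] T. Aravanis, P. Peppas, M.-A. Williams. Incompatibilities between iterated and relevance-sensitive belief revision. *J. Artif. Intell. Res.* 69:85–108, 2020.

[3] V. V. Bludov, A. M. W. Glass. A finitely presented orderable group with insoluble word problem. *Bull. London Math. Soc.* 44:85–98, 2012.

[4] C. C. Chang. A new proof of the completeness of the Łukasiewicz axioms. *Trans. Amer. Math. Soc.* 93:74–80, 1959.

[5] S. Chopra, A. Ghose, T. Meyer, K.-S. Wong. Iterated belief change and the recovery axiom. *J. Philos. Log.* 37:501–520, 2008.

[6] A. Darwiche, J. Pearl. On the logic of iterated belief revision. *Artif. Intell.* 89:1–29, 1997.

[7] A. Dvurečenskij. Pseudo MV-algebras are intervals in ℓ-groups. *J. Aust. Math. Soc.* 72:427–445, 2002.

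[8] J. P. Haldimann, G. Kern-Isberner, C. Beierle. Syntax splitting for iterated contractions. In *Proc. KR*, 2020.

[9] M. Hild, W. Spohn. The measurement of ranks and the laws of iterated contraction. *Artif. Intell.* 172:1195–1218, 2008.

[10] Y. Jin, M. Thielscher. Iterated belief revision, revised. *Artif. Intell.* 171:1–18, 2007.

[11] G. Kern-Isberner, G. Brewka. Strong syntax splitting for iterated belief revision. In *Proc. IJCAI*, 2017.

[12] S. Konieczny, R. Pino Pérez. On iterated contraction: syntactic characterization, representation theorem and limitations of the Levi identity. In *Proc. SUM*, 348–362, 2017.

[13] C. H. Kraft, J. W. Pratt, A. Seidenberg. Intuitive probability on finite sets. *Ann. Math. Statist.* 30:408–419, 1959.

[14] D. H. Krantz, R. D. Luce, P. Suppes, A. Tversky. *Foundations of Measurement*, Vol. I. Academic Press, 1971.

[15] R. Parikh. Beliefs, belief revision, and splitting languages. In *Logic, Language and Computation*, Vol. 2, 266–278. CSLI, 1999.

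[16] R. Ramachandran, A. C. Nayak, M. A. Orgun. Three approaches to iterated belief contraction. *J. Philos. Log.* 41:115–142, 2012.

[17] K. Sauerwald, G. Kern-Isberner, C. Beierle. A conditional perspective on the logic of iterated belief contraction. arXiv preprint, February 2022.

[18] D. Scott. Measurement structures and linear inequalities. *J. Math. Psych.* 1:233–247, 1964.

[19] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*, Vol. II, 105–134. Kluwer, 1988.

## Appendix A. Full Proofs

### A.1. Ideals and Progressions

Fix a grid as in Proposition 5.3. All shifts are chosen as in (G4). Every lemma below also holds with the sides exchanged.

An *ideal* is a set $D$ of intervals, from both sides, with the following properties:

- $D$ contains the degenerate intervals;
- $D$ is closed under subintervals and under concatenation of adjacent intervals;
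- $D$ contains every interval that is $\preceq$ one of its members.

The *full* ideal consists of all intervals. It is generated by $[0,M]$ and $[0,N]$. Hence any set that generates it has a finite subset that does so.

**Lemma A.1.** *Let $\mathcal S$ be a set of $X$-intervals that contains the degenerate ones and is closed under subintervals and concatenation. Call a $Y$-interval covered if it has a subdivision in which each step is $\preceq$ some member of $\mathcal S$. Suppose that $\mathcal S$ contains every $X$-interval that is $\preceq$ a covered interval of the form $[0,y]$. Then $\mathcal S$ and the covered intervals form an ideal.*

*Proof.* The only condition that needs checking is that $I\preceq J$, with $J$ covered, implies $I\in\mathcal S$. Shift the subdivision of $J$ over $I$ and over the finitely many members of $\mathcal S$ involved. This gives a covered interval $[0,y]\succeq I$. ∎

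Intervals are *non-overlapping* if they share at most endpoints.

**Lemma A.2.** *Let a finite set $\mathcal A$ of $X$-intervals generate the full ideal. Call a $Y$-interval heavy if it is $\succeq$ every member of $\mathcal A$. Then the number of non-overlapping heavy intervals is bounded.*

*Proof.* Heavy intervals are non-degenerate, because some member of $\mathcal A$ is. Let $\mathcal S$ consist of those $I$ for which there is a $k$ such that no $J\preceq I$ contains $k$ non-overlapping heavy intervals. By (G1), $\mathcal S$ is closed under subintervals, and it contains the degenerate intervals and, with $k=2$, the members of $\mathcal A$.

Let $I$ have lower part $I_1$ and upper part $I_2$, with bounds $k_1$ and $k_2$. An interval $J$ containing $k_1+k_2$ non-overlapping heavy intervals can be cut into a lower part $\succ I_2$ and an upper part $\succ I_1$. Then $J\succ I$ by (G2). So $\mathcal S$ is closed under concatenation.

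A covered interval contains boundedly many non-overlapping heavy intervals, since each of them lies within a step or has a subdivision point in its interior. Now let $[0,y]$ be covered and $J\preceq I\preceq[0,y]$. Shift $J$, together with any $k$ non-overlapping heavy subintervals, over $I$ and $\mathcal A$. The copy of $J$ lies within $[0,y]$ by (G1), so $k$ is bounded independently of $J$. Thus $I\in\mathcal S$.

By Lemma A.1 we obtain an ideal containing $\mathcal A$. It is full, so $[0,N]$ is covered. ∎

An *extension* of the grid is a grid that contains it and has the same least elements.

**Lemma A.3.** *Let $X\times Y'$ be an extension, and let $W\subseteq Y'$ be upward closed with $0\notin W$ and $N\in W$. Suppose that whenever $z\notin W$, $y\in W$ and $I\succeq[z,y]$, there is $y_1\in W$ with $I\succeq[0,y_1]$. Then, for each $b\notin W$, the $X$-intervals $\preceq[0,b]$ do not generate the full ideal.*

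*Proof.* Let $\mathcal S$ consist of the $X$-intervals that have a subdivision in which each step is $\preceq[0,z]$ for some $z\in Y'\setminus W$. We claim that no $I\in\mathcal S$ satisfies $I\succeq[z,y]$ with $z\notin W$ and $y\in W$.

Take a counterexample $I=[p,r]$ with the fewest steps. It is not degenerate, so it has a last step $[q,r]\preceq[0,z_1]$ with $z_1\notin W$. By assumption, $I\succeq[0,y_1]$ for some $y_1\in W$. Then (G2) gives $[p,q]\succeq[z_1,y_1]$, a counterexample with fewer steps.

By the claim, a covered interval $[0,y]$ has $y\notin W$. So Lemma A.1 applies, and the resulting ideal omits $[0,N]$. ∎

The next lemma constructs equally spaced sequences. Measuring with such sequences is the classical method of standard sequences [14].

**Lemma A.4.** *Let $a\in X$ be such that the $Y$-intervals $\preceq[0,a]$ generate the full ideal. Then there are an extension $X'\times Y$ and points $p_0<\dots<p_n=M$ of $X'$, with $p_0<a$, such that:*

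1. *The comparison of $[p_i,p_j]$ with any $Y$-interval depends only on $j-i$.*
2. *If some $Y$-interval $\preceq[0,M]$ has a subdivision into $r$ steps $\succeq[0,a]$, then $n\ge r$.*
3. *(Reflection) Every finite subset of $X'$ can be mapped into $X$ so as to fix its points in $X$ and to preserve its order and its comparisons over any given finite subset of $Y$.*

*Proof.* Note that $a>0$. For each pair $i=(S,F)$ of finite sets $S\subseteq X$ and $F\subseteq Y$ with $\min S=a$, choose a shift $s^i$ of $S$ over $F$. Let $\mathcal U$ be an ultrafilter on these pairs that contains, for each pair, the set of all larger pairs.

Put $X_0=X$, and let $X_{k+1}$ be the ultrapower of $X_k$ by $\mathcal U$, with $X_k$ embedded as the constant families. Comparisons in $X_{k+1}\times Y$ are those that hold in $\mathcal U$-almost all coordinates. Let $X'=\bigcup_kX_k$. Reflection follows by evaluating at a suitable coordinate, finitely many times.

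For $x\in X$ with $x\ge a$, put $s_0(x)=(s^i(x))_i\in X_1$. Define $s_{k+1}$ on the elements $\ge a$ of $X_{k+1}$ by applying $s_k$ in each coordinate. Then $s_{k+1}$ extends $s_k$. The union is a strictly increasing map
$$s:\{x\in X':x\ge a\}\to X'$$
with $s(a)=0$ and $s(M)\le M$ that preserves comparisons with all $Y$-intervals.

Let $W$ be the set of points at which all iterates of $s$ are defined. It is upward closed and omits $a$ and $0$. Let $z\notin W$ and $x\in W$, and choose $k$ with $s^k(z)<a$. If $J\succeq[z,x]$, then $J\succeq[s^k(z),s^k(x)]$, hence $J\succeq[a,s^k(x)]$, and hence $J\succeq[0,s^{k+1}(x)]$. By Lemma A.3 with the sides exchanged, $M\notin W$.

Therefore $s(M)<M$, and $s^n(M)<a$ for some $n\ge1$. Put $p_j=s^{n-j}(M)$. Since $s(p_j)=p_{j-1}$, statement 1 holds.

For statement 2, suppose that $[y_0,y_r]\preceq[0,x]$ and that all its steps $[y_{j-1},y_j]$ are $\succeq[0,a]$, where $r\ge1$. Then $x\ge a$ by (G1). By (G2), $[y_0,y_{r-1}]\preceq[a,x]$, so $[y_0,y_{r-1}]\preceq[0,s(x)]$. By induction $s^r(x)$ is defined. Take $x=M$. ∎

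### A.2. Proof of Proposition 5.3

The degenerate intervals form an ideal that is not full. By Zorn's lemma there is a maximal ideal $D$ that is not full. Call its members *small* and all other intervals *large*. By the hypothesis on subdivisions, both $[0,M]$ and $[0,N]$ are large. A small interval is $\prec$ every large interval on the other side.

Two points belong to the same *cluster* if the interval between them is small. The clusters partition each side into convex sets.

**Choice of a side.** After exchanging the sides if necessary, the following hold.

- **(W1)** Every large $Y$-interval is $\succeq$ some large $X$-interval.
- **(W2)** For every small $Y$-interval $J$ there is an $X$-interval over which all copies of $J$ are small.

If some large $X$-interval is $\preceq$ all large $Y$-intervals, it witnesses both statements. If the symmetric situation occurs, exchange the sides. If neither occurs, (W1) holds for both sides. In that case either every small $Y$-interval is $\preceq$ a small $X$-interval, which gives (W2), or some small $Y$-interval is $\succ$ all small $X$-intervals, which gives (W2) after the exchange.

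Consequently, a shift of a finite subset of $Y$ over a sufficiently large finite set preserves smallness and largeness. We also have:
$$\text{for every large }Y\text{-interval }J,\text{ the }X\text{-intervals}\preceq J\text{ generate the full ideal.}\tag{2}$$
Indeed, these intervals include all small $X$-intervals and, by (W1), a large one. The latter is $\succ$ all small $Y$-intervals. So the generated ideal properly contains $D$.

**Case 1: $Y$ has finitely many clusters.** Number them $0,\dots,n$ in increasing order, and let $v(y)$ be the number of the cluster of $y$. Then $v(N)=n\ge1$. We show that $v$ is a gauge.

Fix $b$ in cluster $1$. Consider shifts of finite sets that have minimum $b$ and meet all of the clusters $1,\dots,n$, over sets large enough to preserve smallness and largeness. Such a shift induces a strictly increasing map $f$ on cluster numbers with $f(1)=0$ and $f(c)\le c$. Hence there is an $m\in\{1,\dots,n\}$ such that
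$$f(c)=c-1\ \text{ for }c\le m,\qquad f(c)=c\ \text{ for }c>m.$$
As there are finitely many possibilities, one value of $m$ occurs for arbitrarily large finite sets on both sides. We use shifts with this value.

Suppose that $m<n$, and put $W=\{y:v(y)>m\}$. Let $z\notin W$, $y\in W$ and $I\succeq[z,y]$. As long as $z>b$, a shift over $I$ lowers the cluster of $z$ by one and keeps $y$ in $W$. Once $z\le b$, we have $I\succeq[b,y]$, and one more shift gives $I\succeq[0,y^*]$ with $y^*\in W$. So Lemma A.3 applies with $Y'=Y$, and it contradicts (2) for $J=[0,b]$. Therefore $m=n$.

Now take any interval $[p,q]$ and any finite $F\subseteq X$.

- If $v(p)=0$, shift a finite set with minimum $p$ that contains $q$ and meets every cluster. Over a large enough set, the induced map on clusters is the identity.
- If $v(p)=1$, use the shifts above with $b=p$.
- If $v(p)>1$, first use the shifts above to lower both endpoints until $v(p)=1$.

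In each case we obtain a copy $[0,y]$ over $F$ with $v(y)=v(q)-v(p)$.

**Case 2: $Y$ has infinitely many clusters.** No large $X$-interval $I$ can be $\preceq$ all large $Y$-intervals. Otherwise $I$ and finitely many small $X$-intervals would generate the full ideal, and Lemma A.2 would bound the number of clusters. Hence (W1) and (2) hold for both sides. Moreover, every single large interval generates the full ideal, because it is $\succeq$ a large interval on the other side and the two together dominate all of $D$.

*Step 1: a limit length.* Let $A=\{a\in X:[0,a]\text{ is large}\}$. For each large $Y$-interval $J$ there is $a\in A$ with $[0,a]\preceq J$. To see this, choose large intervals $J'\preceq I\preceq J$ and shift $I$ over $J$ and $J'$. Let $\mathcal V$ be an ultrafilter on $A$ that contains all sets $\{a\in A:a\le a_0\}$ with $a_0\in A$.

For each $a\in A$, take a sequence $p_0<\dots<p_{n_a}$ from Lemma A.4. Some $Y$-interval $J_0\preceq[0,M]$ meets infinitely many clusters, by the hypothesis on subdivisions. So $J_0$ has a subdivision into $r$ large steps for every $r$. By statement 2 of Lemma A.4, $n_a\to\infty$ along $\mathcal V$.

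For a $Y$-interval $J$, define
$$c_a(J)=\max\{k\le n_a:[p_0,p_k]\preceq J\},\qquad\lambda(J)=\lim_{\mathcal V}\frac{c_a(J)}{n_a}.$$
If $J$ is the concatenation of $J_1$ and $J_2$, then (G2) and statement 1 of Lemma A.4 give
$$\min\{n_a,\ c_a(J_1)+c_a(J_2)\}\ \le\ c_a(J)\ \le\ c_a(J_1)+c_a(J_2)+1.\tag{3}$$
Hence $\lambda(J)=\min\{1,\lambda(J_1)+\lambda(J_2)\}$. We need four more properties.

- **(L1)** *If $J\preceq I\preceq J'$ for an $X$-interval $I$, then $\lambda(J)\le\lambda(J')$.* By reflection, (G3) holds in each extension, so $c_a(J)\le c_a(J')$.
- **(L2)** *If $\lambda(J)<\lambda(J')$, then $J\prec I\preceq J'$ for some $X$-interval $I$.* For some $a$ we have $c_a(J)<c_a(J')$. Reflect the interval $[p_0,p_{c_a(J')}]$ into $X$.
- **(L3)** *The number $\lambda_0=\lambda([0,N])$ is positive.* Subdivide $[0,M]$ into $m$ steps $\preceq[0,N]$. One of them contains at least $(n_a-m+1)/m$ consecutive steps of the sequence. Hence $\lambda_0\ge1/m$.
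- **(L4)** *Large $Y$-intervals have arbitrarily small values of $\lambda$.* Subdivide $J_0$ into $r+1$ large steps. For almost all $a$, the last step is $\succeq[0,a]$. By (G2), the concatenation of the other $r$ steps is then $\preceq[a,M]$, hence $\prec[p_0,M]$. By (3), their values of $c_a$ sum to less than $n_a$. So one of them has $\lambda\le1/r$.

*Step 2: fine subdivisions of $Y$.* Given $r$, choose a large $J$ with $\lambda(J)<1/r$. For some $a$ we have $r(c_a(J)+1)\le n_a$, so the extension contains $r$ non-overlapping intervals $\succ J$. By reflection, so does $X$. Thus $X$ has infinitely many clusters too.

The construction of Step 1 therefore also works with the sides exchanged. It gives arbitrarily long sequences $q_0<\dots<q_n=N$ in extensions of $Y$, where $q_0<b$ and $[0,b]$ can be taken $\preceq$ any given large $X$-interval.

Given $\varepsilon>0$, choose large intervals $I\preceq J$ with $\lambda(J)<\varepsilon$. Take such a sequence with $[0,b]\preceq I$ and with $n$ above the bound of Lemma A.2 for $\mathcal A=\{I\}$. All its steps compare alike with $I$. By reflection and that bound, they are all $\prec I$. Reflecting the sequence into $Y$ and adding the point $0$ gives a subdivision of $[0,N]$ into steps $\preceq I$. By (L1), every step has $\lambda<\varepsilon$. In particular, the values of $\lambda$ are dense in $[0,\lambda_0]$.

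*Step 3: the gauge.* Let $v(y)$ be the sum of $\lambda$ over a subdivision of $[0,y]$ whose steps all have $\lambda<\lambda_0$. Such subdivisions exist by Step 2. The sum is unchanged by refinement, because $\lambda_0\le1$. So $v$ is well defined and non-decreasing, and $v(N)\ge\lambda_0>0$.

Let $J$ satisfy $\lambda(J)<\lambda_0$, and let $\varepsilon>0$. By density, choose $J^+$ with
$$\lambda(J)<\lambda(J^+)<\min\{\lambda(J)+\varepsilon,\ \lambda_0\}.$$
By (L2), there is $I^+$ with $J\prec I^+\preceq J^+$. If $\lambda(J)>0$, choose likewise $J^-\prec I^-\preceq J$ with $\lambda(J^-)>\lambda(J)-\varepsilon$. By (L1), every copy $J^*$ of $J$ over $I^+$ and $I^-$ satisfies $\lambda(J^*)<\lambda_0$ and $|\lambda(J^*)-\lambda(J)|<\varepsilon$.

Finally, subdivide an arbitrary interval $[p,q]$ into $k$ steps with $\lambda<\lambda_0$. Shift the subdivision over a given finite $F$ and over the intervals $I^\pm$ chosen for its steps. The resulting copy $[0,y]$ satisfies $|v(y)-(v(q)-v(p))|\le k\varepsilon$. Since $\varepsilon$ is arbitrary, $v$ is a gauge. ∎

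### A.3. Proof of Proposition 7.1

Write $R=R_M$. We show that $R$ carries a partial product, and then unroll it into a group. The unrolling follows Chang [4]; see [7] for non-commutative versions.

**Lengths and products.** For matched $a$, say that an $X$-interval has *length* $a$ if it is $\approx[0,a']$, and that a $Y$-interval has length $a$ if it is $\approx[0,a]$. Lengths are unique by (G1). By (G3), intervals of equal length on opposite sides are $\approx$.

Conversely, if $I\approx J$, then $I$ and $J$ have a common length. Indeed, shift $I$ to $[0,a]$ over $J$, and then shift $J$ over $I$ and $[0,a]$. The result is $[0,a']$.

For matched $a,b,c$, write $a\cdot b=c$ if $(a,b')\simeq(c,0)$. This says that $[a,c]$ has length $b$. Equivalently, $[b',c']$ has length $a$. Shifting three points to the base gives:

- **(T)** If $p\le q\le r$ in $X$, and $[p,q]$, $[q,r]$, $[p,r]$ have lengths $a,b,c$, then $a\cdot b=c$.

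Exchanging the sides reverses all products.

**Complements.** A matched $a\le M$ belongs to $R$ exactly when $[a,M]\approx[a',M']$. The common length $\bar a$ then satisfies $a\cdot\bar a=M=\bar a\cdot a$. So $[\bar a,M]$ and $[\bar a',M']$ both have length $a$, and $\bar a\in R$.

**Differences.** Let $a\le c$ in $R$. From $a\circ\bar a=c\circ\bar c$ we obtain $\bar c\le\bar a$ and $[a,c]\approx[\bar c',\bar a']$. The common length $b$ satisfies $a\cdot b=c$ and $b\cdot\bar c=\bar a$.

In $X$, the intervals $[b,\bar a]$ and $[\bar a,M]$ have lengths $\bar c$ and $a$. In $Y$, the intervals $[b',c']$ and $[c',M']$ have lengths $a$ and $\bar c$. So $[b,M]\approx[b',M']$ by (G2), which means $b\in R$. Together with (T), this shows that for $a,b,c\in R$,
$$a\cdot b=c\quad\Longrightarrow\quad b\cdot\bar c=\bar a\ \text{ and }\ \bar c\cdot a=\bar b.\tag{4}$$

**Associativity.** From now on, a product is *defined* if it has a value in $R$. Suppose that $s=a\cdot b$ and $t=s\cdot c$ are defined. The interval $[a,t]$ has a length $r\in R$, and (T) gives $b\cdot c=r$. Thus $a\cdot(b\cdot c)=t$. By symmetry, either bracketing is defined whenever the other is, and the two agree.

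If $x\le\bar a$ in $R$, then $\bar a=x\cdot z$ for some $z\in R$, so $a\cdot x$ is defined by associativity. Hence $x\mapsto a\cdot x$ is an increasing bijection from $\{x\in R:x\le\bar a\}$ onto $\{y\in R:y\ge a\}$.

**The group.** For $a\in R$, define a map on $\mathbb Z\times(R\setminus\{M\})$ by
$$T_a(k,x)=\begin{cases}(k,\ a\cdot x)&\text{if }x<\bar a,\\ (k+1,\ z)&\text{if }x=\bar a\cdot z.\end{cases}$$
The first case produces exactly the second components $\ge a$, and the second case exactly those $<a$. So $T_a$ is a permutation. The value $T_a(0,0)$ determines $a$.

Let $a\cdot b=c$. Using (4), we verify $T_aT_b=T_c$ at $(k,x)$ in three cases.

- If $x<\bar c$, then $b\cdot x<\bar a$, and both sides give $(k,c\cdot x)$.
- If $\bar c\le x<\bar b$, write $x=\bar c\cdot z$. Then $b\cdot x=\bar a\cdot z$, and both sides give $(k+1,z)$.
- If $x\ge\bar b$, write $x=\bar b\cdot z=\bar c\cdot(a\cdot z)$. Then $z<b\le\bar a$, and both sides give $(k+1,a\cdot z)$.

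Finally, let $x\circ y=z\circ w$ in $R$, where we may assume $x\le z$. Then $[x,z]\approx[w',y']$. The common length $d$ lies in $R$ and satisfies $x\cdot d=z$ and $d\cdot w=y$. Therefore $T_xT_y=T_xT_dT_w=T_zT_w$. ∎
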